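\documentclass[a4paper,12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newenvironment{proof}{\noindent {\bf Proof:}}{\hfill $\Box$\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lmin}{\lambda_{\min}}

\title{\bf Convergence rates of LMI inner approximations of the set of stable
polynomials, with few or no liftings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ait Rami and Henrion proved that the minimum of a trigonometric polynomial of
degree $n$ is the limit from below of the smallest eigenvalues of weighted
banded Toeplitz matrices of size $m$. Their error is of order $1/m$. Changing
only the weights, we obtain an error $O((n/m)^3)$, uniformly in the polynomial
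and its degree, and we show that no weights do better. We then quantify what
lifting variables can add. With $sn$ liftings, an explicit banded linear matrix
inequality (LMI) has error $O(m^{-4s-4})$. For $n$ large, every LMI with $sn$
liftings has error at least of order $m^{-8s-10}$, and with at most $(n-3)/4$
liftings the optimal order is exactly $m^{-4}$. These results are applied to
convex inner approximations of the set of Schur stable polynomials.
\end{abstract}

\section{Introduction}

Fixed-order controller design is difficult because the Schur stable polynomials
of degree $n>2$ form a nonconvex set. A standard convex subset, introduced in
\cite{hsk03}, is defined by positivity of a trigonometric polynomial. Its
description by a linear matrix inequality (LMI) uses a number of {\it lifting}
variables quadratic in $n$. Ait Rami and Henrion \cite{ah} approximated this
subset from inside by Toeplitz LMIs of size $m$ without liftings. Their main
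theorem states that the smallest eigenvalue of their matrix tends to the minimum
of the polynomial. Their proof gives an error $O(m^{-1/2})$, and Bach and Rudi
\cite{br} obtained $O(m^{-1})$ for this spectral relaxation. Related eigenvalue
hierarchies in several variables are studied in \cite{lj,bl,mc}, with rate
inversely proportional to the level on the sphere. The best earlier rate that we
know for inner approximations without liftings is $O(m^{-2})$. It is reached by
the polyhedral hierarchies of Cristancho and Velasco \cite{cv}, specialized to
the circle, which use the kernel method of Fang and Fawzi \cite{ff}.

Our first objective is to find how fast a hierarchy of the form used in
\cite{ah} can converge. We show that the optimal order is $(n/m)^3$. It is
attained by dividing the coefficients of the polynomial by those of the
Fej\'er--Korovkin kernel. Such a division is the usual first step of the kernel
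method, and this kernel is used in \cite{ls}, where it gives a second-order
bound. The additional order comes from a cancellation with the second-order term
of the smallest Toeplitz eigenvalue. That term is classical for a fixed symbol
with a single nondegenerate minimum \cite{kms,widom}. Approximating a set
requires an estimate which is uniform over all symbols, including those with
multiple or degenerate minima, and we derive one from positive quadrature.

Our second objective is to describe the range between no liftings, as in
\cite{ah}, and quadratically many, as in \cite{hsk03}. Here the LMI may have any
structure. We show that for every $\alpha>4$ and $n$ large, the number of
liftings needed for an error $O(m^{-\alpha})$ is $\alpha n$, up to absolute
constant factors. The lower bounds start from the factorization of lifts in
\cite{gpt} and, like Averkov's bound on the block size of exact lifts
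\cite{averkov}, test the LMI on squares with prescribed zeros.

\section{Trigonometric polynomials and weighted Toeplitz matrices}\label{toep}

Let $m>n\geq 1$ and consider, with real coefficients,
\begin{equation}\label{p}
p(\theta)=p_0+2p_1\cos\theta+\cdots+2p_n\cos n\theta .
\end{equation}
We set $p_l=0$ for $l>n$. The matrix studied in \cite{ah} is the $m$-by-$m$
symmetric Toeplitz matrix $P_m$ with $\frac{m}{m-l}p_l$ on its $l$-th diagonal.
Put $h=\pi/(m+1)$ and $\tau=nh$, and for $0\leq l<m$ define the positive numbers
\begin{equation}\label{rho}
\rho_l=\frac{2}{m+1}\sum_{j=1}^{m-l}\sin jh\,\sin(j+l)h
=\cos lh+\frac{h\cot h\,\sin lh-lh\cos lh}{\pi}.
\end{equation}
In particular $\rho_0=1$, $\rho_1=\cos h$ and
$\rho_2=\cos 2h+\frac{2\sin^2h}{m+1}$. We replace $P_m$ by
\[
Q_m(p)=\left[\begin{array}{cccc}
p_0 & p_1/\rho_1 & p_2/\rho_2 & \\
p_1/\rho_1 & p_0 & p_1/\rho_1 & \\
p_2/\rho_2 & p_1/\rho_1 & p_0 & \\
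& & & \ddots
\end{array}\right],
\]
which has the same size and the same banded Toeplitz structure.

For a real trigonometric polynomial $F$, let $\|F\|=\max|F|$ and let $T_m(F)$ be
the $m$-by-$m$ Toeplitz matrix of its Fourier coefficients. Then $f^*T_m(F)f$ is
the mean of $F(\theta)|\sum_jf_je^{\ii j\theta}|^2$, so that
$T_m(F)\succeq-\|F\|I$. In this section, $C$ and the constants implied by
$O(\cdot)$ are absolute. We begin with four lemmas.

\begin{lemma}\label{valid}
For all $\theta$ we have $\lmin(Q_m(p))\leq p(\theta)$.
\end{lemma}

\begin{proof}
By (\ref{rho}), the vector $v(\theta)$ with entries
$\sqrt{2/(m+1)}\,\sin(jh)\,e^{\ii j\theta}$, $1\leq j\leq m$, has unit norm and
satisfies $v(\theta)^*Q_m(p)v(\theta)=p(\theta)$.
\end{proof}

\begin{lemma}\label{symbol}
If $\tau$ is small enough, then $Q_m(p)=T_m(\tilde p)$ with
\[
\Big\|\tilde p-p+\frac{h^2}{2}p''\Big\|\leq C\tau^3\|p\|.
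\]
\end{lemma}

\begin{proof}
On the space of polynomials (\ref{p}), let $\Lambda$ be the operator multiplying
$p_l$ by $lh$. Then $I-\Lambda/\tau$ is a Fej\'er mean, so $\Lambda$ has
operator norm at most $2\tau$. Since $h\cot h=1+O(\tau^2)$, the operator
multiplying $p_l$ by $\rho_l$ is
\[
\cos\Lambda+\frac{h\cot h\,\sin\Lambda-\Lambda\cos\Lambda}{\pi}
=I-\frac{\Lambda^2}{2}+O(\tau^3).
\]
Its inverse is $I+\Lambda^2/2+O(\tau^3)$, and $\Lambda^2p=-h^2p''$.
\end{proof}

When $p\geq0$, the symbol $\tilde p$ can take negative values of order $h^2$, but
it does so only on short arcs. The next lemma constructs a positive quadrature
measure avoiding such arcs. The description of quadrature measures by analytic
functions with positive real part is classical; see \cite{peher} for background
on quadrature on the circle.

\begin{lemma}\label{gaps}
Let $N\geq1$ be an integer. Consider finitely many distinct points $a_i$ of
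$\R/2\pi\mathbb Z$, with mutual distances $\Delta_{ij}$, and numbers
$0<\eta_i\leq1$ such that
\begin{equation}\label{sparse}
\sum_{j\neq i}\frac{\eta_j(\eta_i+\eta_j)}{\Delta_{ij}^2}\leq\frac1{200}
\quad\mbox{for all } i.
\end{equation}
Let $I_i$ be the open arc with center $a_i$ and half-length
$\pi/(N+130/\eta_i)$. Then a real trigonometric polynomial of degree less than
$N$ which is nonnegative outside these arcs has nonnegative mean.
\end{lemma}

\begin{proof}
Using (\ref{sparse}) for both $i$ and $j$ gives
$\Delta_{ij}\geq10(\eta_i+\eta_j)$. Hence the points of $I_i$ are at distance at
least $\eta_i/2$ from $a_i\pm\eta_i$, and at least $0.9\Delta_{ij}$ from the arc
$[a_j-\eta_j,a_j+\eta_j]$ when $j\neq i$. We shall also use
$\tan(\eta_j/2)\leq\eta_j$ and $|\frac{d}{dx}\cot\frac x2|\leq5/x^2$ for
$0<|x|\leq\pi$.

Given $t_j\in[-2\pi,2\pi]$, let $\nu$ be the nonnegative measure with masses
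$(\pi\pm t_j/2)\tan(\eta_j/2)$ at the points $a_j\pm\eta_j$, and let
\[
\phi(\theta)=N\theta+\int\cot\frac{x-\theta}{2}\,d\nu(x).
\]
Then $\phi(a_i)=\phi_i^0+t_i+\sum_{j\neq i}E_{ij}t_j$, where $\phi_i^0$ does not
depend on the $t_j$ and
\[
E_{ij}=\frac12\tan\frac{\eta_j}{2}
\Big(\cot\frac{a_j+\eta_j-a_i}{2}-\cot\frac{a_j-\eta_j-a_i}{2}\Big).
\]
The mean value theorem gives $|E_{ij}|\leq7\eta_j^2/\Delta_{ij}^2$, so
$\sum_{j\neq i}|E_{ij}|<1/2$. The system $t_i+\sum_{j\neq i}E_{ij}t_j=b_i$
therefore has a solution with $\max|t_i|\leq2\pi$ whenever $\max|b_i|\leq\pi$.
Thus we can choose the $t_j$ so that $\phi(a_i)=\pi$ modulo $2\pi$ for all $i$.
On $I_i$ we have, by (\ref{sparse}),
\[
0<\phi'\leq N+10\pi\Big(\frac4{\eta_i}
+\sum_{j\neq i}\frac{\eta_j}{0.81\Delta_{ij}^2}\Big)\leq N+\frac{130}{\eta_i},
\]
and hence $e^{\ii\phi}\neq1$. The function
\[
S(z)=z^N\exp\Big(-\int\frac{e^{\ii x}+z}{e^{\ii x}-z}\,d\nu(x)\Big)
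\]
has modulus less than one in the open unit disk. It extends analytically across
each $I_i$, where $S(e^{\ii\theta})=e^{\ii\phi(\theta)}$. Consequently
$H=(1+S)/(1-S)$ has positive real part in the disk, and this real part extends
continuously by zero to each $I_i$. By the Herglotz theorem, $\mathrm{Re}\,H$ is
the Poisson integral of a probability measure giving no mass to the arcs. Since
$H(z)=1+O(z^N)$, the integral of any trigonometric polynomial of degree less
than $N$ against this measure equals its mean.
\end{proof}

Let $\mathcal U$ be the space of real-valued functions which are linear
combinations of $e^{\ii(l-n/2)\theta}$, $0\leq l\leq n$. They satisfy
$u(\theta+2\pi)=(-1)^nu(\theta)$ and Bernstein's inequality
$\|u^{(j)}\|\leq n^j\|u\|$. The product of two of them is a trigonometric
polynomial of degree at most $n$.

\begin{lemma}\label{key}
For all $u\in\mathcal U$ we have
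$T_m(u^2-h^2u'^2)\succeq-K\tau^3\|u\|^2I$, with $K=40000$.
\end{lemma}

\begin{proof}
Assume $\|u\|=1$. Let $a_i$ be the simple zeros of $u$ modulo $2\pi$, and set
\[
\sigma_i=\frac{|u'(a_i)|}{n}\leq1,\qquad \eta_i=\frac{\sigma_i^2}{60n},
\qquad N=m+n.
\]
We first check (\ref{sparse}). Taylor's formula at $a_i$ gives
$n\Delta_{ij}\geq2\sigma_i$, so the open arcs with centers $a_j$ and
half-lengths $\sigma_j/n$ are disjoint. Fix $i$. For each integer $l\geq0$,
comparison of lengths shows that the $\sigma_j$ with $l\leq n\Delta_{ij}<l+1$
have sum at most $3$. Since $\sigma_i,\sigma_j\leq\min\{1,n\Delta_{ij}\}$, the
sum in (\ref{sparse}) is at most
\[
\frac{2}{3600}\sum_{j\neq i}\sigma_j\min\{1,(n\Delta_{ij})^{-2}\}
\leq\frac{6}{3600}\Big(1+\frac{\pi^2}{6}\Big)<\frac1{200}.
\]

Now let $F=u^2-h^2u'^2+K\tau^3$ and suppose that $F(\theta)<0$. With
$\sigma=|u'(\theta)|/n\leq1$ and $\beta=\tau/\sigma^2$, we have $K\beta<1$ and
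\[
|u(\theta)|<\tau\sigma\sqrt{1-K\beta}\leq hn\sigma(1-K\beta/2).
\]
On $[\theta-h,\theta+h]$ we have
$|u'|\geq n(\sigma-\tau)\geq n\sigma(1-\beta)$. So this interval contains a
simple zero $a_i$, with $\sigma_i\geq\sigma/2$ and
\[
|\theta-a_i|<h\,\frac{1-K\beta/2}{1-\beta}\leq h(1-K\beta/4).
\]
As $hN\leq\pi+\beta$ and $h/\eta_i\leq240\beta$, we obtain
\[
|\theta-a_i|\,(N+130/\eta_i)<(1-10^4\beta)(\pi+31201\beta)\leq\pi.
\]
Thus $F$ is nonnegative outside the arcs of Lemma \ref{gaps}. That lemma,
applied to $F(\theta)|\sum_{j=1}^mf_je^{\ii j\theta}|^2$, shows that
$T_m(F)\succeq0$.
\end{proof}

The main result of this section follows.

\begin{theorem}\label{cubic}
There is an absolute constant $C$ such that, for all $n$, all $m\geq Cn$ and all
polynomials (\ref{p}),
\[
0\leq\min_\theta p(\theta)-\lmin(Q_m(p))
\leq C\Big(\frac nm\Big)^3\big(\max_\theta p(\theta)-\min_\theta p(\theta)\big).
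\]
\end{theorem}

\begin{proof}
The first inequality is Lemma \ref{valid}. Since $Q_m(1)=I$, it remains to show
that $Q_m(p)\succeq-C\tau^3I$ when $0\leq p\leq1$. By the Fej\'er--Riesz theorem,
$p(\theta)=|q(e^{\ii\theta})|^2$ for a real polynomial $q$ of degree at most $n$.
The real and imaginary parts $g_1,g_2$ of $e^{-\ii n\theta/2}q(e^{\ii\theta})$
belong to $\mathcal U$, and $p=g_1^2+g_2^2$. Let $u_j=g_j-\frac{h^2}2g_j''$.
Bernstein's inequality gives $\|u_j\|\leq2$ and
\[
u_j^2-h^2u_j'^2=g_j^2-h^2(g_jg_j''+g_j'^2)+O(\tau^4)
=g_j^2-\frac{h^2}{2}(g_j^2)''+O(\tau^4).
\]
By Lemma \ref{symbol}, $\tilde p=\sum_{j=1}^2(u_j^2-h^2u_j'^2)+O(\tau^3)$
uniformly in $\theta$. We conclude with Lemma \ref{key}.
\end{proof}

\begin{corollary}
If $p$ is positive, then $Q_m(p)\succ0$ for all
$m\geq Cn(\max p/\min p)^{1/3}$.
\end{corollary}

\begin{proof}
For such $m$ the error in Theorem \ref{cubic} is less than $\min p$.
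\end{proof}

The order $(n/m)^3$ is optimal, even among weights which do not give a lower
bound on the minimum.

\begin{theorem}\label{cubiclow}
Let $n\geq2$ and $m\geq Cn$. Given any real weights $\omega_l$, let $W_m(p)$ be
the symmetric Toeplitz matrix of size $m$ with $\omega_lp_l$ on its $l$-th
diagonal. Then some polynomial (\ref{p}) with $\|p\|\leq1$ satisfies
\[
\big|\min_\theta p(\theta)-\lmin(W_m(p))\big|\geq C^{-1}(n/m)^3.
\]
\end{theorem}

\begin{proof}
Let $N=\lfloor n/2\rfloor$. If $p$ contains only the frequencies $0,N,2N$, then
$W_m(p)$ splits into pentadiagonal Toeplitz blocks according to the residues of
the indices modulo $N$. All blocks are principal submatrices of the largest,
whose size is $\lceil m/N\rceil$. It is therefore enough to treat $n=2$ and $m$
large.

Let $\eps$ be the largest error on the four polynomials $1$, $\cos\theta$,
$\cos2\theta$ and $p=(1-\cos\theta)^2=\frac32-2\cos\theta+\frac12\cos2\theta$.
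By the formula for eigenvalues of tridiagonal Toeplitz matrices, the first three
show that $\omega_0$, $|\omega_1|\rho_1$ and $|\omega_2|\gamma_m$ are within
$\eps$ of $1$, where
\begin{equation}\label{gamma}
\gamma_m=\cos\frac{\pi}{\lceil m/2\rceil+1}.
\end{equation}
Moreover,
\[
\gamma_m-\rho_2\geq\cos\frac{2\pi}{m+2}-\cos\frac{2\pi}{m+1}-\frac{2\sin^2h}{m+1}
=\frac{2\pi^2}{m^3}+O(m^{-4}).
\]
Testing $W_m(p)$ on the vectors $v(0)$ and $v(\pi)$ of Lemma \ref{valid} gives
\[
-\eps\leq\frac32\omega_0-2|\omega_1|\rho_1+\frac12|\omega_2|\rho_2
=-\frac{\gamma_m-\rho_2}{2\gamma_m}+O(\eps).
\]
Hence $\eps\geq C^{-1}m^{-3}$, and the four polynomials have norm at most $4$.
\end{proof}

\section{Trigonometric polynomials and LMIs with few liftings}\label{lifted}

A {\it pencil of size $m$ with $k$ liftings} is a real symmetric $m$-by-$m$
matrix $L(p,y)$ depending linearly on a polynomial (\ref{p}) and on $y\in\R^k$.
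It {\it accepts} $p$ if $L(p,y)\succeq0$ for some $y$. It has {\it error at most}
$\eps$ if it accepts only nonnegative polynomials, and accepts $p+\eps$ whenever
$0\leq p\leq1$. Let $\eps_n(k,m)$ be the infimum of these errors over all pencils
of size $m$ with $k$ liftings. For example, $Q_m$ has no liftings and error at
most $C(n/m)^3$.

\subsection{Construction}

Fix an integer $s\geq0$ and let $m\geq4(n+s)$. Here $C_s$ denotes constants
depending only on $s$. Put $w=2s+2$ and $\mu=m-2n-2s\geq m/2$, and define
\[
\beta(t)=\max\Big\{0,\frac t\mu\Big(1-\frac t\mu\Big)\Big\},\qquad
g(t)=\beta(t)^{2w},\qquad G=\sum_{t\in\mathbb Z}g(t).
\]
Note that $G\geq m/C_s$, and that $g$ is $w$ times continuously differentiable
with $|g^{(w)}|\leq C_s\mu^{-w}\beta^w$.

The idea is to slide a Gram matrix of $p$ along the diagonal with weight $g$. If
$g$ is replaced locally by a polynomial, the result depends only on a few moments
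of each diagonal of the Gram matrix. These moments will be the liftings.

For $j\in\mathbb Z$, let $g_j$ be the polynomial of degree less than $w$ such
that $g_j(b)=g(j-b)$ for $b=0,\ldots,w-1$. It is zero unless
$1\leq j\leq\mu+2s$. We index rows and columns by the $m$ integers
$1-n,\ldots,\mu+2s+n$. The $sn$ liftings are $y_{r,l}$, for $1\leq r\leq s$ and
$0\leq l<n$. We also write $y_{0,l}=p_l$, and $y_{r,n}=0$ for $r\geq1$. For
$|i-j|\leq n$, expand
\[
g_j\Big(\frac{n-i+j}{2}+\xi\Big)=\sum_{r=0}^{w-1}\alpha_{i,j,r}\,\xi^r
\quad\mbox{and set}\quad
M_{ij}=\sum_{r=0}^s\alpha_{i,j,2r}\,y_{r,|i-j|}.
\]
The other entries of $M$ are zero. Finally let $B(p,y)=(M+M^T)/2$, and let
$e(\theta)$ be the vector with entries $e^{\ii j\theta}$.

\begin{lemma}\label{gram}
For all $p$ and $y$ we have $e(\theta)^*B(p,y)e(\theta)=G\,p(\theta)$.
\end{lemma}

\begin{proof}
The polynomial $\sum_jg_j$ has degree less than $w$ and equals $G$ at $w$ points,
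so it is constant. If $g_j\neq0$ and $|l|\leq n$, then $j+l$ is a row index.
Hence $\sum_j\alpha_{j+l,j,r}$ equals $G$ for $r=0$ and vanishes for $r>0$, which
gives $\sum_jM_{j+l,j}=Gp_{|l|}$.
\end{proof}

\begin{lemma}\label{square}
If $p\geq0$, there is $y$ such that $B(p,y)\succeq-C_s\,n(n/m)^{2w}p_0I$.
\end{lemma}

\begin{proof}
Write $p=|\sum_{a=0}^nq_ae^{\ii a\theta}|^2$ with $q_a$ real, and $q_a=0$ for
other indices. Choose
\[
y_{r,l}=\sum_{a-b=l}q_aq_b\Big(\frac{a+b-n}{2}\Big)^{2r}.
\]
This expression is even in $l$ and agrees with our conventions for $r=0$ and
$l=n$. Let $A(q)$ have entries $A(q)_{ij}=\sum_{a-b=i-j}q_aq_bg_j(b)$. In this
sum $b=\frac{n-i+j}2+\xi$ with $\xi=\frac{a+b-n}{2}$. Replacing $q$ by its
reversal $\check q_a=q_{n-a}$ preserves the even moments in $\xi$ and changes the
sign of the odd ones. Therefore $M=\frac12(A(q)+A(\check q))$, and it suffices to
bound the quadratic form of $A(q)$.

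Let $f$ be a real vector, extended by zero to $\mathbb Z$. Substituting $t=j-b$,
we get
\[
f^TA(q)f=\sum_t\big(g(t)F_t^2+F_tE_t\big),
\]
where
\[
F_t=\sum_aq_af_{t+a},\qquad E_t=\sum_bq_bf_{t+b}\big(g_{t+b}(b)-g(t)\big).
\]
Put $\zeta=(n/\mu)^w$. The last difference vanishes for $0\leq b<w$. For
$w\leq b\leq n$, the interpolation remainder formula gives
\[
|g_{t+b}(b)-g(t)|\leq\binom bw\max_{[t,t+b]}|g^{(w)}|
\leq C_s\zeta\Big(\beta(t)+\frac n\mu\Big)^w
\leq C_s'\zeta\big(\sqrt{g(t)}+\zeta\big).
\]
With $H_t=\sum_b|q_bf_{t+b}|\geq|F_t|$, completing the square yields
\[
g(t)F_t^2+F_tE_t\geq g(t)F_t^2-C_s'\zeta\sqrt{g(t)}\,|F_t|H_t-C_s'\zeta^2H_t^2
\geq-C_s''\zeta^2H_t^2 .
\]
Finally $\sum_tH_t^2\leq(n+1)p_0\,f^Tf$ by the Cauchy--Schwarz inequality, since
$\sum_bq_b^2=p_0$.
\end{proof}

\begin{theorem}\label{upper}
Let $\delta=C_s\,n(n/m)^{4s+4}$, with $C_s$ large enough, and consider the banded
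pencil of size $m$ with $sn$ liftings
\[
L_{m,s}(p,y)=\frac1G\,B(p-\delta p_0,y)+\frac{\delta p_0}{m}\,I.
\]
Then $e(\theta)^*L_{m,s}(p,y)e(\theta)=p(\theta)$ for all $p$ and $y$. If
$\min p\geq\delta p_0>0$, then $L_{m,s}(p,y)\succ0$ for some $y$. In particular
$\eps_n(sn,m)\leq2\delta$ as soon as $\delta\leq1/2$.
\end{theorem}

\begin{proof}
The identity follows from Lemma \ref{gram}. For the second claim, apply Lemma
\ref{square} to $p-\delta p_0$, whose mean is at most $p_0$, and use the lower
bound on $G$. For the last claim, note that if $0\leq p\leq1$, then $p+2\delta$
has minimum at least $2\delta$ and mean at most $2$.
\end{proof}

\begin{remark}
If $2s+2>n$, then $E_t=0$ in the proof of Lemma \ref{square}, and $B$ accepts
exactly the nonnegative polynomials. As $s$ grows, the construction thus leads
from an LMI without liftings to an exact lifted LMI.
\end{remark}

\subsection{Lower bounds}

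With the variable $x=(1+\cos\theta)/2$, we view (\ref{p}) as an algebraic
polynomial of degree at most $n$ on $[0,1]$. Consider an arbitrary pencil $L$ of
size $m$, with $k$ liftings and error at most $\eps\leq1$. Let $D=n+1+k$.

\begin{lemma}\label{kernels}
There are a map $\psi:[0,1]\to\R^{mD}$ and a linear space $\mathcal W$ of
symmetric kernels of the form $K(x,x')=\psi(x)^TA\psi(x')$ such that:
\begin{itemize}
\item[(a)] $\dim\mathcal W\leq D$, and the subspace $\mathcal W_0$ of kernels
vanishing on the diagonal has dimension at most $k$;
\item[(b)] for each polynomial $f$ of degree at most $n$ with $0\leq f\leq1$ on
$[0,1]$, some $K_f\in\mathcal W$ satisfies
\[
K_f(x,x)=f(x)+\eps,\qquad K_f(x,x')^2\leq(f(x)+\eps)(f(x')+\eps).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $V$ be the span of the cone of all $z=(p,y)$ with $L(z)\succeq0$, and let
$z_0$ be in the relative interior of this cone. For $z\in V$ and small $t$ we have
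$L(z_0)\pm tL(z)\succeq0$, so $L(z)$ vanishes on the null space of $L(z_0)$. The
restriction of $L$ to $V$, compressed to the range of $L(z_0)$, thus has the same
feasible cone and is strictly feasible.

For each $x$, the functional $z\mapsto p(x)$ is nonnegative on this cone. By
semidefinite duality, it equals $\mathrm{trace}(Z_xL(z))$ on $V$ for some
$Z_x\succeq0$. By Carath\'eodory's theorem in the dual of $V$, there are vectors
$u_1(x),\ldots,u_D(x)\in\R^m$ with $p(x)=\sum_iu_i(x)^TL(z)u_i(x)$ for all
$z\in V$. Stack these vectors to form $\psi(x)$, and let $\mathcal W$ consist of
the kernels $\sum_iu_i(x)^TL(z)u_i(x')$, $z\in V$.

Since $f+\eps$ is accepted, (b) follows from the Cauchy--Schwarz inequality. By
(b), restriction to the diagonal has rank $n+1$ on $\mathcal W$, which gives (a).
\end{proof}

We also need the familiar maximal volume principle. A finite family of vectors in
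a space of dimension $N$ contains at most $N$ members such that every member is a
combination of them with coefficients in $[-1,1]$. Indeed, choose from the family
a basis of its span with maximal volume and apply Cramer's rule. We call such a
subfamily a {\it spanner}.

\begin{theorem}\label{lower}
There is a constant $C_n$, depending only on $n$, such that for all $m$:
\begin{itemize}
\item[(i)] if $4k+3\leq n$, then $\eps_n(k,m)\geq C_n^{-1}m^{-4}$;
\item[(ii)] if $r\geq0$ is an integer with
$n+1+k<(r+1)(\lfloor n/2\rfloor+1-r)$, then
$\eps_n(k,m)\geq C_n^{-1}m^{-4r-2}$.
\end{itemize}
\end{theorem}

\begin{proof}
In both cases $D$ is bounded in terms of $n$. For $0\leq j\leq n$, let $X_j$ be
the uniform grid of $mD+1$ points in $[\frac{2j}{2n+1},\frac{2j+1}{2n+1}]$. A
spanner of the vectors $\psi(x)$, $x\in X_j$, omits at least one point $x_j$.
With $X_j'=X_j\setminus\{x_j\}$, we deduce that
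\begin{equation}\label{row}
K(x_j,x_j)\leq\sum_{x\in X_j'}|K(x_j,x)|\quad\mbox{for all }K\in\mathcal W.
\end{equation}
We identify each pair $(x_j,x)$, $x\in X_j'$, with the functional
$K\mapsto K(x_j,x)$, and call $j$ its index.

(i) Choose a spanner $\Sigma$ of the restrictions of these functionals to
$\mathcal W_0$. It has at most $k$ pairs, so some index $j$ does not occur in it.
The polynomial
\[
g(t)=\prod_{(x_i,x)\in\Sigma}(t-x_i)^2(t-x)^2
\]
has degree at most $n-3$ and satisfies $0\leq g\leq1$ on $[0,1]$, with
$g(x_j)\geq C_n^{-1}$. Let $a<b$ be the two points of a pair of index $j$, and
$\Delta=b-a$. Expanding $((t-a)+(b-t))^3$ gives $\Delta^3=8(f_1-f_2+f_3-f_4)$,
where
\[
\begin{array}{ll}
f_1=(t-a)^2(4+3b-a-2t)/8, & \quad f_2=(t-a)^2/2,\\[.3em]
f_3=(t-b)^2(4+b-3a+2t)/8, & \quad f_4=(t-b)^2/2.
\end{array}
\]
Each $f_i$ maps $[0,1]$ into itself, vanishes at one of $a,b$ and is at most
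$\Delta^2$ at the other. Hence $|K_{gf_i}(a,b)|\leq\Delta\sqrt\eps+\eps$. With
$K_0$ the kernel associated with $f=0$, which is bounded by $\eps$, consider
\[
R=\Delta^3(K_g-K_0)-8(K_{gf_1}-K_{gf_2}+K_{gf_3}-K_{gf_4})\in\mathcal W_0.
\]
All six kernels are bounded by $\eps$ on the pairs of $\Sigma$, so the spanner
property gives $|R(a,b)|\leq18k\eps$. It follows that
\[
|K_g(a,b)|\leq C_n(\sqrt\eps\,\Delta^{-2}+\eps\,\Delta^{-3}).
\]
Summing over the grid in (\ref{row}), we obtain
$1\leq C_n(m^2\sqrt\eps+m^3\eps)$, which proves (i).

(ii) Keep only the indices $0\leq i<J$, where $J=\lfloor n/2\rfloor+1-r$, and
choose a spanner $\Sigma$ of the corresponding functionals on $\mathcal W$. It
has at most $D<(r+1)J$ pairs, so some index $j<J$ occurs at most $r$ times. The
polynomial
\[
f(t)=\prod_{i<J,\ i\neq j}(t-x_i)^2\prod_{x\,:\,(x_j,x)\in\Sigma}(t-x)^2
\]
has degree at most $2(J-1+r)\leq n$ and satisfies $0\leq f\leq1$ on $[0,1]$, with
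$f(x_j)\geq C_n^{-1}m^{-2r}$. It vanishes at one point of every pair of $\Sigma$.
Thus $|K_f|\leq\sqrt{2\eps}$ on $\Sigma$, and
$|K_f(x_j,x)|\leq D\sqrt{2\eps}$ for all $x\in X_j'$. Now (\ref{row}) gives
$C_n^{-1}m^{-2r}\leq mD^2\sqrt{2\eps}$.
\end{proof}

\begin{corollary}\label{tradeoff}
Fix $n$ and let $m\to\infty$. If $k\leq(n-3)/4$, then $\eps_n(k,m)$ is exactly of
order $m^{-4}$. If $n\geq8(s+2)^2$, then
\[
C_n^{-1}m^{-8s-10}\leq\eps_n(sn,m)\leq C_n\,m^{-4s-4}.
\]
\end{corollary}

\begin{proof}
Combine Theorems \ref{upper} and \ref{lower}. For the second claim take $k=sn$
and $r=2s+2$. The condition in (ii) then holds whenever
$\lfloor n/2\rfloor>4s^2+9s+5$.
\end{proof}

Consequently, for $\alpha>4$ and $n$ large in terms of $\alpha$, the least $k$
for which $\eps_n(k,m)=O(m^{-\alpha})$ satisfies
\[
\max\Big\{\frac{n-3}{4},\frac{(\alpha-18)n}{8}\Big\}\leq k\leq\frac{\alpha n}{4}.
\]

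\section{Inner approximations of the stability domain}

Identify a real monic polynomial $d(z)$ of degree $n$ with its coefficient vector
in $\R^n$, and let $\mathcal S$ be the set of those with all roots in the open
unit disk. Fix $c\in\mathcal S$ and define
\[
p^{c,d}(\theta)=2\,\mathrm{Re}\big(c(e^{-\ii\theta})d(e^{\ii\theta})\big),\qquad
\mathcal P^c=\{d\in\R^n : \min_\theta p^{c,d}(\theta)>0\}.
\]
This is the convex set of \cite{hsk03}, and $\mathcal P^c\subset\mathcal S$ by
\cite[Lemma 3.1]{ah}. Our inner approximations are
\[
\mathcal Q^c_m=\{d : Q_m(p^{c,d})\succ0\},\qquad
\mathcal L^c_{m,s}=\{d : \exists\,y,\ L_{m,s}(p^{c,d},y)\succ0\}.
\]
We compare them with the contracted sets
$\mathcal P^c[t]=(1-t)\mathcal P^c+tc$, $0<t<1$. Let
$\kappa=\max|c|^2/\min|c|^2$, the extrema being taken on the unit circle.

\begin{theorem}\label{stab}
Let $0<t<1$. With $C$ absolute and $C_s$ depending only on $s$,
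\[
\begin{array}{ll}
\mathcal P^c[t]\subset\mathcal Q^c_m\subset\mathcal P^c
& \mbox{ if } t\geq C\kappa\,n(n/m)^3,\\[.4em]
\mathcal P^c[t]\subset\mathcal L^c_{m,s}\subset\mathcal P^c
& \mbox{ if } t\geq C_s\kappa\,n(n/m)^{4s+4}.
\end{array}
\]
In particular, the Hausdorff distances of these sets to $\mathcal P^c$ are
$O(m^{-3})$ and $O(m^{-4s-4})$.
\end{theorem}

\begin{proof}
For large enough constants, $t<1$ implies the conditions on $m$ in Sections
\ref{toep} and \ref{lifted}. The right inclusions follow from Lemma \ref{valid}
and Theorem \ref{upper}.

Let $d\in\mathcal P^c[t]$ and $p=p^{c,d}$, so that $p>2t|c|^2$. The function $d/c$
is analytic for $|z|\geq1$ and equals $1$ at infinity, so $p/|c|^2$ has mean $2$.
Hence $p_0\leq2\max|c|^2$ and $\min p>tp_0/\kappa$. Also $\max p\leq(n+1)p_0$, by
the Fej\'er--Riesz theorem and the Cauchy--Schwarz inequality. Now use Theorems
\ref{cubic} and \ref{upper}. The last claim holds because $\mathcal S$ is bounded.
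\end{proof}

The lower bounds of Theorem \ref{lower} carry over to these sets as well.

\begin{theorem}
Let $\mathcal L=\{d : \exists\,y\in\R^k,\ A(d,y)\succ0\}$, where $A$ is an affine
symmetric matrix of size $m$. If
$\mathcal P^c[t]\subset\mathcal L\subset\mathcal P^c$ and $3\kappa t\leq1$, then
$3\kappa t\geq\eps_n(k,m+1)$.
\end{theorem}

\begin{proof}
Extend $d\mapsto p^{c,d}$ linearly to all real polynomials of degree at most $n$.
If $p^{c,d}=0$, then $d/c$ is an imaginary constant by the maximum principle, so
$d=0$. The map is therefore a bijection onto the polynomials (\ref{p}). Monic
polynomials correspond to the hyperplane $\ell(p)=1$, where $\ell(p)$ is the mean
of $p/(2|c|^2)$.

Homogenize $A$ with $\ell(p)$ and append the diagonal entry $\ell(p)$. This gives
a pencil of size $m+1$ with $k$ liftings. It takes a positive definite value, and
it does so only when $p$ is positive. By convexity, all accepted polynomials are
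nonnegative. If $0\leq p\leq1$ and $f=p+3\kappa t$, then
$\ell(f)\leq1/\min|c|^2$, so $f/\ell(f)>2t|c|^2$. Thus $f/\ell(f)$ corresponds to
a point of $\mathcal P^c[t]$, and $f$ is accepted.
\end{proof}

\section{Examples}

\subsection{Positivity certificates}

For $p=1-\cos\theta$ we have $\lmin(P_m)=1-\frac{m}{m-1}\cos h\sim-1/m$. The rate
$O(m^{-1})$ is thus exact for $P_m$, whereas $\lmin(Q_m(p))=0$ for all $m\geq2$.

For $p=2+2\cos\theta+\frac85\cos2\theta$, the matrices $P_m$ are reported in
\cite[Remark 2.1]{ah} to be positive definite from $m=30$ on. The matrix $Q_8(p)$
already certifies positivity. Its nonzero diagonals are approximately $2$,
$1.0642$ and $1.0101$, and its elimination pivots are approximately
$2$, $1.43$, $1.30$, $0.92$, $0.91$, $0.63$, $0.44$ and $0.27$.

\subsection{Second-order polynomials}

For $c(z)=z^2$ and $d(z)=d_0+d_1z+z^2$, the set $\mathcal P^c$ meets the
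coordinate axes in the segments $|d_1|<1$ and $|d_0|<1$. With $\gamma_m$ as in
(\ref{gamma}), the LMI of \cite{ah} covers $|d_1|<\frac{m-1}{m\cos h}$ and
$|d_0|<\frac{m-2}{m\gamma_m}$, while $\mathcal Q^c_m$ covers $|d_1|<1$ and
$|d_0|<\rho_2/\gamma_m$. For $m=50$, the largest size plotted in \cite{ah}, the
bounds $0.982$ and $0.967$ become $1$ and $0.99986$.

\section{Concluding Remarks}

A change of weights raises the order of the Toeplitz hierarchy of \cite{ah} from
one to three, which is optimal among all weights. For LMIs of arbitrary structure,
the optimal order is four as long as there are at most $(n-3)/4$ liftings. Beyond
that, it grows in proportion to the number of liftings per degree. We made no
attempt to optimize the constants, and the one in Lemma \ref{key} is much larger
than the examples suggest.

We have not determined the exact exponent for $sn$ liftings when $s\geq1$.
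Corollary \ref{tradeoff} places it between $4s+4$ and $8s+10$. We also do not know
whether the cubic rate holds for polynomial matrices and block Toeplitz matrices,
since the proof of Lemma \ref{key} relies on the zeros of a scalar function.

\end{document}
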